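# The Price of Causality for State-Dependent Channels and for the AWGN Channel with Discrete Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Memoryless channels with finite input and state alphabets, whose i.i.d. state is known at the transmitter, are considered. It is shown that Shannon's causal capacity $C$ and the Gel'fand–Pinsker non-causal capacity $C_{\rm nc}$ always satisfy $C\ge C_{\rm nc}-\ln(1+C_{\rm nc})-(1-\gamma)$ nats, where $\gamma$ is Euler's constant. The bound does not depend on the alphabets. As $C_{\rm nc}\to\infty$ it is the best possible, including the constant $1-\gamma$. For the real AWGN channel with any $M$-point constellation and any causally known $Q$-ary interference, the capacity is shown to be within $2.47$ bits of the interference-free capacity at every SNR. Without noise, the worst-case loss is less than $\log_2 e$ bits and tends to this value as $M\to\infty$, and a constellation is free of loss for every interference if and only if it tiles the real line. Finally, a question of Farmanbar and Khandani is answered: the integrality constraint can reduce the rate of uniform transmission, but never by more than $2.17$ bits.

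**Index Terms**

Causal side information, Gel'fand–Pinsker channel, interference, precoding, tiling, random assignment problem.

## I. Introduction

A transmitter that knows the whole state sequence of a channel can achieve the Gel'fand–Pinsker capacity $C_{\rm nc}$ [1]. A transmitter that learns the state causally can achieve Shannon's capacity $C$ [2], for which an ordinary code and a symbol-by-symbol precoder suffice. We call $C_{\rm nc}-C$ the *price of causality*. On the power-constrained Gaussian channel, non-causally known interference causes no loss [3], and the price of causality is $0.254$ bit for worst-case interference at high SNR [4].

For general channels, Jafar [5] bounded the price by the entropy of the state $S$. Li and El Gamal [6, Sec. V] bounded it by $\log_2(I(U;S)+1)+4$ bits, where $U$ is an optimal Gel'fand–Pinsker auxiliary variable and $I(U;S)$ is in bits. Both bounds can grow without limit while the capacity stays fixed. This happens for strong interference, which is the main case of interest in precoding.

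Farmanbar and Khandani [7] studied the AWGN channel with a fixed $M$-point constellation and $Q$-ary interference. For zero noise, they proved that an arithmetic progression achieves $\log_2M$ bits against every interference, and they gave a constellation that does not. They also proposed precoders that use only $M$ of the $M^Q$ Shannon strategies, obtained by adding an integrality constraint to a linear program. They proved that this constraint costs nothing for $Q=2$ and left its cost for general $Q$ open.

In this paper, we bound the price of causality by a function of the capacity alone. The largest price at non-causal capacity $c$ nats turns out to be $\ln c+1-\gamma+o(1)$. For the channel of [7], we obtain gaps that depend on none of $M$, $Q$ and the SNR. Some assumption on the noise is needed for this, since irregular non-Gaussian noise can cause unbounded loss even with non-causal knowledge [8]. For zero noise, we find the asymptotic worst-case loss and all constellations that are free of loss. We then show that the cost of the integrality constraint can be positive and is always bounded.

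Our precoders select their output by an exponential race, as in the Poisson functional representation of [6]. Running the same race at both terminals is the idea behind the Poisson matching lemma of Li and Anantharam [9]. Our analysis differs in that the receiver is not required to identify the winner of the transmitter's race. For general channels, it only tests whether its own race ends unusually early. This is what removes $I(U;S)$ from the bound. Other borrowed ideas are credited where they are used.

Section II gives the background and a basic lemma. Section III treats general channels. Section IV describes the additive model, and section V studies its capacity. Section VI deals with the integrality constraint, and section VII concludes the paper.

## II. Channels with Side Information at the Transmitter

Rates are in nats unless stated otherwise. A state-dependent memoryless channel has a finite input alphabet $\mathcal X$, a finite state alphabet $\mathcal S$, and a transition law $p(y|x,s)$. The output is either finite-valued or real with a density. The states are i.i.d., and each has positive probability.

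A *strategy* is a map $t:\mathcal S\to\mathcal X$. The causal capacity is [2]

$$C=\max I(T;Y),\tag{1}$$

where $T$ is a random strategy independent of $S$ and $X=T(S)$. The non-causal capacity is [1]

$$C_{\rm nc}=\max\,[I(U;Y)-I(U;S)],\tag{2}$$

where the maximum is over pmfs $p(u|s)$ on a finite alphabet and maps $X=x(U,S)$.

We will often use the following *race property*. The minimum of independent exponential variables with rates $\lambda_i$ is exponential with rate $\sum_j\lambda_j$. It is independent of the minimizing index, which equals $i$ with probability $\lambda_i/\sum_j\lambda_j$.

Our general lower bounds all come from one lemma.

*Lemma 1:* Let $Z$ be independent of $S$, let $T$ be a strategy determined by $Z$, and let $Y$ be the output for the input $T(S)$. Let $Y'$ have the law of $Y$ and be independent of $Z$. Suppose that $\ell\ge0$, that $\mathrm E\,\ell(Z,Y')\le1$, and that $\ln\ell(Z,Y)$ is bounded below by an integrable variable. Then

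$$I(T;Y)=I(Z;Y)\ge \mathrm E\ln\ell(Z,Y).\tag{3}$$

*Proof:* The equality holds because $T$ is a function of $Z$ and $Z\to T\to Y$ is a Markov chain. The inequality is the Donsker–Varadhan bound on the divergence between the laws of $(Z,Y)$ and $(Z,Y')$. ■

## III. The Price of Causality

Let $\gamma=0.5772\ldots$ be Euler's constant. For $c\ge 0$, define

$$\varphi(c)=\max_{0\le\beta<1}\,\big[\beta(c+\gamma)-\ln\Gamma(1-\beta)\big].\tag{4}$$

*Theorem 1:* Every state-dependent channel of section II satisfies

$$C\ \ge\ \varphi(C_{\rm nc})\ \ge\ C_{\rm nc}-\ln(1+C_{\rm nc})-(1-\gamma).\tag{5}$$

*Proof:* Fix a joint law of $(S,U,X,Y)$ that attains (2), with conditional pmfs $p(u|s)$ and $p(u|y)$. Let $Z=(Z_u)$ be independent exponential variables of rate one, indexed by the alphabet of $U$. For a pmf $q$ on this alphabet, put

$$m(q)=\min_u \frac{Z_u}{q(u)},$$

where $Z_u/0=\infty$. By the race property, $m(q)$ is exponential of rate one for every fixed $q$, and the minimizer has pmf $q$.

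Let $u_Z(s)$ be the minimizer for $q=p(\cdot|s)$, and use the strategy $T(s)=x(u_Z(s),s)$. With $U=u_Z(S)$, the variables $(S,U,X,Y)$ have the law fixed above. The variable $A=m(p(\cdot|S))$ is exponential of rate one, so $\mathrm E\ln A=-\gamma$. Moreover,

$$m(p(\cdot|Y))\le \frac{Z_U}{p(U|Y)}=A\,\frac{p(U|S)}{p(U|Y)}.\tag{6}$$

For $0\le\beta<1$, take

$$\ell(Z,y)=\frac{m(p(\cdot|y))^{-\beta}}{\Gamma(1-\beta)}.$$

For each fixed $y$ its mean is one, since $\int_0^\infty v^{-\beta}e^{-v}dv=\Gamma(1-\beta)$. Lemma 1 and (6) give

$$I(T;Y)\ge\beta\,[\gamma+H(U|S)-H(U|Y)]-\ln\Gamma(1-\beta).$$

As $H(U|S)-H(U|Y)=C_{\rm nc}$, the first inequality in (5) follows.

For the second, write $c=C_{\rm nc}$ and choose $\beta=c/(1+c)$. Then $\beta(c+\gamma)=c-\beta(1-\gamma)$. Also, $\Gamma(1-\beta)=(1+c)\Gamma(2-\beta)\le1+c$, because $\Gamma\le1$ on $[1,2]$. ■

The construction preserves the joint law of $(S,X,Y)$. Hence theorem 1 also holds under an average input cost constraint.

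The proof applies to any choice of $U$, which gives a consequence for discrete broadcast channels. Consider a corner point $R_1=I(U_1;Y_1)$, $R_2=I(U_2;Y_2)-I(U_1;U_2)\ge0$ of Marton's region [10], and let $U_1$ play the role of the state. Then $(R_1,\varphi(R_2))$ is achievable with two independent codebooks and a symbol-by-symbol precoder.

### A. Tightness of the Bound

Let $\Phi(c)$ be the infimum of $C$ over all finite-alphabet channels with $C_{\rm nc}\ge c$.

*Theorem 2:* For every $c>0$,

$$c-\ln(1+c)-(1-\gamma)\le\Phi(c)\le c-\ln(1+c).\tag{7}$$

As $c\to\infty$,

$$\Phi(c)=c-\ln c-(1-\gamma)+o(1).\tag{8}$$

For all sufficiently small $c$,

$$0.30\,c^2\le\Phi(c)\le0.32\,c^2.\tag{9}$$

*Proof:* The lower bounds in (7) and (8) follow from theorem 1. For (9), use $\ln\Gamma(1-\beta)=\gamma\beta+\pi^2\beta^2/12+O(\beta^3)$ and put $\beta=6c/\pi^2$ in (4). This gives $\varphi(c)\ge3c^2/\pi^2-O(c^3)$, and $3/\pi^2>0.303$.

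For the upper bounds, fix $0<a<1$. Let $K$ have the Sibuya distribution [11],

$$\Pr\{K=k\}=\frac ak\prod_{j=1}^{k-1}\Big(1-\frac aj\Big),\quad k\ge1,\qquad \mathrm E\,z^K=1-(1-z)^a.\tag{10}$$

Given integers $m$ and $n$, let the state be a list of $K'=\min(K,m)$ independent uniform elements of $\{1,\dots,n\}$. The input is $x\in\{1,\dots,m\}$, and the output is entry number $\min(x,K')$ of the list.

In (2), take $U=Y$ uniform over the distinct entries of the list. This gives $C_{\rm nc}\ge H(Y|S)$, and $H(Y|S)$ tends to $\mathrm E\ln K$ as first $n$ and then $m$ tends to infinity.

Now let $P_t$ be the output pmf of any strategy $t$. The output can lie in a given set $B$ of $j$ symbols only if the list meets $B$. Therefore

$$P_t(B)\le1-\mathrm E(1-j/n)^K=(j/n)^a.$$

So $P_t$ is majorized by the pmf $q_j=(j/n)^a-((j-1)/n)^a$, and $H(P_t)\ge H(q)$. The pmf $q$ is a quantization of the density $av^{a-1}$ on $(0,1)$, and quantization does not increase divergence. Thus

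$$C\le\ln n-H(q)\le\int_0^1av^{a-1}\ln(av^{a-1})\,dv=\frac1a-1+\ln a.$$

We have shown that

$$\Phi(c)\le\frac1a-1+\ln a\qquad\text{whenever } c<\mathrm E\ln K.\tag{11}$$

It remains to estimate $\mathrm E\ln K$. Let $\eta_k=\sum_{j\le k}1/j=\int_0^1\frac{1-z^k}{1-z}\,dz$. By (10), $\mathrm E\,\eta_K=1/a$. The sequence $\eta_k-\ln k$ decreases strictly from $1$ to $\gamma$. Hence $\mathrm E\ln K>1/a-1$, and the choice $1/a=1+c$ in (11) proves (7).

As $a\to0$, $K$ tends to infinity in probability, so $\mathrm E\ln K=1/a-\gamma-o(1)$. For any $\epsilon>0$ and large $c$, we may therefore choose $1/a=c+\gamma+\epsilon$ in (11). This proves (8).

As $a\to1$, we have $\Pr\{K=k\}/(1-a)\to1/(k(k-1))$ for $k\ge2$. By Fatou's lemma,

$$\liminf_{a\to1}\frac{\mathrm E\ln K}{1-a}\ge\sum_{k\ge2}\frac{\ln k}{k(k-1)}=1.2577\ldots$$

For small $c$ we may thus choose $1-a=c/1.255$. The right side of (11) is then asymptotic to $(1-a)^2/2<0.318\,c^2$, which proves (9). ■

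In this example, the loss arises because the receiver does not know the scale of $K$. A hidden scale also underlies the logarithmic lower bounds for channel simulation in [12] and [6].

## IV. The Channel Model

We now turn to the channel of [7],

$$Y=X+S+N.\tag{12}$$

The input belongs to a real constellation $\mathcal X=\{x_1<\dots<x_M\}$. The interference $S$ takes $Q$ real values with arbitrary probabilities. The noise $N$ is independent, zero-mean and Gaussian with power $P_N$.

Let $C_0=\max I(X;X+N)$, the maximum being over pmfs on $\mathcal X$. This is the interference-free capacity of the constellation. Revealing $S$ to the receiver shows that $C\le C_{\rm nc}\le C_0$.

For fixed $\mathcal X$ and $S$, we have $0\le I(T;X+S)-I(T;Y)\le H(X+S|Y)$. By Fano's inequality, the last term tends to zero with $P_N$, uniformly in the law of $T$. Hence $C$, $C_0$ and the rates of section VI converge to their noise-free values as $P_N\to0$.

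## V. The Capacity

For the channel (12), the logarithmic term of theorem 1 is not needed, even when $C$ is compared with $C_0$.

*Theorem 3:* For every constellation, every interference, and every $P_N>0$,

$$C\ \ge\ C_0-\frac32-\frac12\ln\Big(1+\frac\pi6\Big).\tag{13}$$

The gap is less than $2.47$ bits.

*Proof:* Let $\delta=\sqrt{2\pi P_N}$ and $\Omega=\bigcup_i[x_i-\delta/2,\,x_i+\delta/2]$. The length of $\Omega$ is

$$V=\delta+\sum_{i<M}\min(\delta,\,x_{i+1}-x_i).$$

We first bound $C_0$ using the normalized maximum likelihood density [13]. Let $f_N$ be the noise density, $F(y)=\max_if_N(y-x_i)$, and $\kappa=\int F$. Then

$$C_0\le\max_iD\big(f_N(\cdot-x_i)\,\|\,F/\kappa\big)\le\ln\kappa.$$

The integral of $F$ outside $[x_1,x_M]$ is one. Its integral over $[x_i,x_{i+1}]$ is at most one, and is also at most $(x_{i+1}-x_i)/\delta$ because $F\le1/\delta$. Hence

$$C_0\le\ln(V/\delta).\tag{14}$$

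Next, let $Z$ be a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$. When the interference is $s$, the precoder finds the point $(U,A)$ of $Z$ in $(s+\Omega)\times(0,\infty)$ with the smallest second coordinate. It sends the element of $\mathcal X$ nearest to $U-s$.

Given $S$, the variable $U-S$ is uniform on $\Omega$, and $A$ is exponential of rate $V$. The set $\Omega$ splits into intervals of length at most $\delta/2$, each having its nearest constellation point as an endpoint. So $\mathrm E(U-S-X)^2\le\delta^2/12$, and

$$\mathrm E(Y-U)^2\le P_N+\frac{\delta^2}{12}=P_N\Big(1+\frac\pi6\Big)=:\tau^2.$$

Let $g$ be the zero-mean Gaussian density of variance $\tau^2$, and put

$$\ell(Z,y)=\sum_{(u,v)\in Z}Ve^{-Vv}g(y-u).$$

By Campbell's formula, its mean is one for each $y$. We apply lemma 1 and keep only the term of the point $(U,A)$:

$$C\ge\ln V-1-\frac12\ln(2\pi\tau^2)-\frac12=\ln\frac V\delta-\frac32-\frac12\ln\Big(1+\frac\pi6\Big).$$

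Together with (14), this gives (13). ■

The precoder in this proof does not depend on the distribution of the interference.

### A. The Noise-Free Channel

Let $P_N=0$. Taking $U=Y$ in (2) shows that $C_{\rm nc}=C_0=\ln M$, so $\ln M-C$ is exactly the price of causality. Define

$$L(p)=\frac{1-p}{p}\ln\frac1{1-p}\quad(0<p<1),\qquad L(1)=0.\tag{15}$$

This function decreases from $L(0^+)=1$ to zero.

*Theorem 4:* For every constellation and every interference, the noise-free channel satisfies

$$C\ge\ln M-1+\frac1M.\tag{16}$$

If $\mathcal X$ is contained in an arithmetic progression with $n$ terms, then also

$$C\ge\ln M-L(M/n).\tag{17}$$

*Proof:* Attach independent exponential variables $Z_y$ of rate one to the possible outputs. At level $s$, send the $x$ that minimizes $Z_{s+x}$. Then $\mathrm E Z_Y=1/M$. The function $\ell(Z,y)=Me^{-(M-1)Z_y}$ has mean one for each $y$, and lemma 1 gives (16).

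For (17), rescale and shift so that $\mathcal X\subseteq\{1,\dots,n\}$, and let $p=M/n$. Let $Z=(Z_0,Z_1,\dots)$ be independent uniform residues modulo $n$. At level $s$, find the first index $J$ such that $Z_J\equiv\lfloor s\rfloor+x$ for some $x\in\mathcal X$, and send that $x$. Then $\lfloor Y\rfloor\equiv Z_J$ and $\Pr\{J=j\}=p(1-p)^j$, so that

$$H(J)=L(p)-\ln p.\tag{18}$$

The function

$$\ell(Z,y)=n\sum_{j\ge0}p(1-p)^j\,\mathbf 1\{Z_j\equiv\lfloor y\rfloor\}$$

has mean one for each $y$. Lemma 1 gives $C\ge\ln n-H(J)=\ln M-L(p)$. ■

The case $n=M$ of (17) is theorem 2 of [7]. The additive constant of one nat is familiar from the greedy algorithm for minimum entropy set cover [14]. The next theorem shows that (17) is asymptotically exact for typical constellations of every density.

*Theorem 5:* Let $n\to\infty$ with $M/n\to p\in(0,1)$. Let $\mathcal X$ be a uniformly chosen $M$-subset of $\{1,\dots,n\}$, and let $S$ be uniform on $\{1,\dots,n^2\}$. Then, for the noise-free channel,

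$$\ln M-C\to L(p)\quad\text{in probability.}\tag{19}$$

Consequently, the supremum of $\ln M-C$ over all $M$-point constellations and all interferences tends to one nat, or $\log_2e$ bits, as $M\to\infty$.

The proof is in Appendix I. For example, a typical half of a large PAM constellation loses one bit, in the limit, to its worst interference. Letting $P_N\to0$ shows that the gap in theorem 3 cannot be reduced below $\log_2e\approx1.44$ bits.

### B. Constellations without Loss

We say that $\mathcal X$ *tiles* $\mathbb R$ if there is a set $B\subseteq\mathbb R$ such that every real number has exactly one representation $x+b$ with $x\in\mathcal X$ and $b\in B$.

*Theorem 6:* The noise-free channel has $C=\ln M$ for every finite-valued interference if and only if $\mathcal X$ tiles $\mathbb R$. In that case, $\ln M$ is achieved without error in one channel use.

*Proof:* Suppose that $\mathcal X$ tiles $\mathbb R$. To send a message $w\in\mathcal X$ at level $s$, write $-s-w=x+b$ and transmit $x$. Then $-Y=w+b$, and this representation determines $w$.

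Conversely, let $S$ be uniform on a finite set $F\subset\mathbb R$, and suppose that $I(T;Y)=\ln M$. Since $T$ is independent of $S$,

$$I(T;Y)+I(T;S|Y)=I(T;Y|S)=H(X|S)\le\ln M.$$

Hence $X$ is uniform given each level, and $T$ and $S$ are conditionally independent given $Y$.

Fix a strategy $t$ of positive probability, and let $B_F=\{s+t(s):s\in F\}$. Suppose that $s\in F$ and $y\in B_F\cap(s+\mathcal X)$. The events $\{T=t,Y=y\}$ and $\{S=s,Y=y\}$ both have positive probability. By conditional independence, so does their intersection, which forces $y=s+t(s)$. Therefore

$$|B_F\cap(s+\mathcal X)|=1\quad\text{for all }s\in F.$$

For each real $s$, the sets that meet $s+\mathcal X$ exactly once form a closed subset of the compact space $\{0,1\}^{\mathbb R}$. We have shown that any finitely many of these closed subsets have a common element. So there is a set $B'$ that meets every translate of $\mathcal X$ exactly once. Then $\mathcal X$ tiles $\mathbb R$ with $B=-B'$. ■

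For instance, $\{0,1,4,5\}$ tiles with $B=\{0,2\}+8\mathbb Z+[0,1)$, so it is free of loss although it is not an arithmetic progression. The example $\{0,1,2,4\}$ of [7] does not tile, since each translate that covers $3$ overlaps it.

## VI. Uniform Transmission

Following [7], a random strategy $T$ is a *uniform transmission* if $T(s)$ is uniform on $\mathcal X$ for every $s$. Let $R_{\rm u}$ be the largest $I(T;Y)$ over uniform transmissions. All of them produce the same output law $p(y)$.

The *integrality constraint* further requires $T$ to be equiprobable on $M$ strategies $t_1,\dots,t_M$. The map $w\mapsto t_w(s)$ is then a bijection onto $\mathcal X$ for every $s$, so the precoder only relabels the constellation at each level. Let $R_{\rm int}$ be the largest rate of such a precoder. It is proved in [7] that $R_{\rm int}=R_{\rm u}$ when $Q=2$.

### A. An Upper Bound on the Loss

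We use Parisi's formula, proved in [15] and [16]. For an $M\times M$ matrix of independent exponential variables of mean one, the minimum cost of an assignment of the rows to distinct columns has expectation

$$\zeta_M=\sum_{k=1}^M\frac1{k^2}.\tag{20}$$

*Theorem 7:* For every state-dependent channel of section II with $M$ inputs, and in particular for (12) with any $Q$ and $P_N$,

$$R_{\rm u}-R_{\rm int}\le1+\ln\zeta_M<\ln\frac{e\pi^2}{6}.\tag{21}$$

The right side is less than $2.17$ bits.

*Proof:* Let $\mu$ be a pmf on strategies that attains $R_{\rm u}$. Below, $t$ ranges over the support of $\mu$. Put $\Lambda(t,y)=p(y|t)/p(y)$.

Let $Z=(Z_{w,t})$, $1\le w\le M$, be independent exponential variables, where $Z_{w,t}$ has rate $\mu(t)$. For each level $s$, define the cost matrix

$$c_s(w,x)=\min\{Z_{w,t}:t(s)=x\}.$$

For fixed $s$, its entries are independent. Each is exponential of rate $1/M$, because $\mu$ is a uniform transmission. Let $w\mapsto t_w(s)$ be the assignment of minimum cost for $c_s$. For every realization of $Z$, the strategies $t_1,\dots,t_M$ satisfy the integrality constraint.

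Let $W$ be uniform on $\{1,\dots,M\}$ and independent of $(Z,S)$, and send $X=t_W(S)$. Put $A=c_S(W,X)$, and let $T^*$ be the strategy with $Z_{W,T^*}=A$. The expected total cost of each assignment is $M\zeta_M$, so $\mathrm EA=\zeta_M$.

Given $S=s$, the input $X$ is uniform and is a function of $(W,c_s)$. By the race property, the minimizing strategies of the entries of $c_s$ are independent of $(W,c_s)$. Hence

$$\Pr\{T^*=t\,|\,S=s,X=x\}=M\mu(t)\mathbf 1\{t(s)=x\}.$$

It follows that $T^*$ has pmf $\mu$, is independent of $S$, and satisfies $X=T^*(S)$. Thus $\mathrm E\ln\Lambda(T^*,Y)=R_{\rm u}$.

Let $q(v)=e^{-v/\zeta_M}/\zeta_M$, and put

$$\ell((Z,w),y)=\sum_tq(Z_{w,t})\,\Lambda(t,y).$$

The density of $Z_{w,t}$ is at most $\mu(t)$, so $\mathrm E\,q(Z_{w,t})\le\mu(t)$. Also $\mathrm E\Lambda(t,Y')=1$. Lemma 1 therefore applies to the pair $(Z,W)$. Keeping only the term $t=T^*$, we get

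$$I(Z,W;Y)\ge R_{\rm u}+\mathrm E\ln q(A)=R_{\rm u}-1-\ln\zeta_M.$$

Every realization of $Z$ gives the output law $p(y)$, so $I(Z;Y)=0$. Hence $I(Z,W;Y)=I(W;Y|Z)\le R_{\rm int}$. ■

### B. A Channel with Positive Loss

*Theorem 8:* Let $\mathcal X=\{0,1,3\}$, let $S$ be uniform on $\{1,\dots,Q\}$, and let $P_N=0$. Then

$$\liminf_{Q\to\infty}\,(R_{\rm u}-R_{\rm int})\ge\frac1{18}\ln\frac{32}{27}>0.\tag{22}$$

The proof is in Appendix II. By the continuity noted in section IV, for each large $Q$ the loss remains positive at all sufficiently small $P_N>0$.

## VII. Conclusion

We showed that non-causal knowledge of an i.i.d. state is worth at most $\ln(1+C_{\rm nc})+1-\gamma$ nats more than causal knowledge, whatever the sizes of the finite input and state alphabets. This bound is asymptotically exact at high capacity. At low capacity, the smallest possible causal capacity is quadratic in $C_{\rm nc}$.

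For a finite constellation on the AWGN channel, causally known interference costs less than $2.47$ bits. Without noise, the supremum of the loss is $\log_2e$ bits, and the constellations without loss are the tiles. The integrality constraint of [7] has a cost that can be positive and is always below $2.17$ bits.

Three quantities are not determined exactly here. The first is $\Phi(c)$ at a fixed $c$. The second is the best constant in theorem 3, which lies between $1.44$ and $2.47$ bits. The third is the worst integrality loss, which lies between $0.013$ and $2.17$ bits.

## Appendix I: Proof of Theorem 5

By (17), it suffices to bound $C$ from above. We use the fact that translates of a random set cover inefficiently, as in [17] and [18], and turn it into an entropy bound. Fix $\theta_0,\epsilon\in(0,1)$ and an integer $k_0\ge2/(\theta_0\epsilon)$.

*Step 1: A covering property.* For a set $B$ of integers and a level $s$, let

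$$k_B(s)=|B\cap\{s+1,\dots,s+n\}|.$$

Say that $B$ *misses* $s$ if $B\cap(s+\mathcal X)$ is empty. Split the $n^2$ levels into $n$ blocks of $n$ consecutive integers. The *window* of a block $G$ is $G+\{1,\dots,n\}$. It has $2n-1$ elements, and each integer lies in at most two windows.

We claim that the following holds with probability tending to one. For every block $G$ and every $B$ with at most $k_0$ elements in the window of $G$,

$$|\{s\in G: B\text{ misses }s\}|\ \ge\ \sum_{s\in G}(1-p)^{k_B(s)}-\epsilon n.\tag{23}$$

Suppose first that each element of $\{1,\dots,n\}$ is put in $\mathcal X$ independently with probability $M/n$. The left side of (23) then has mean $\sum_{s\in G}(1-M/n)^{k_B(s)}$. For large $n$, this is within $\epsilon n/2$ of the sum on the right. Adding or removing one element of $\mathcal X$ changes the left side by at most $k_0$. By the bounded differences inequality [19], (23) fails with probability at most $\exp(-\epsilon^2n/(2k_0^2))$.

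Only the part of $B$ inside the window matters, so there are at most $n(2n)^{k_0}$ cases. The event $|\mathcal X|=M$ has probability at least $1/(n+1)$, and conditioning on it gives a uniform $M$-subset. The claim follows from the union bound. From now on, fix an $\mathcal X$ for which it holds.

*Step 2: The output entropy of a strategy.* Let $P_t$ be the output pmf of a strategy $t$, and put $w(y)=nP_t(y)$. At most $M$ levels lead to any one output, so $w(y)\le1$. For $0\le w\le1$,

$$w\ln\frac1w=\int_0^1\min(w,\theta)\,\frac{d\theta}\theta-w.\tag{24}$$

Consequently,

$$H(P_t)=\ln n-1+\int_0^1\Psi_t(\theta)\,\frac{d\theta}\theta,\qquad\Psi_t(\theta)=\frac1n\sum_y\min(w(y),\theta).\tag{25}$$

Let $\theta\ge\theta_0$ and $B=\{y:w(y)>\theta\}$. Then $|B|\le n/\theta_0$ and

$$\Psi_t(\theta)=\frac{\theta|B|}{n}+P_t(B^c).$$

Each element of $B$ is counted in $k_B(s)$ for at most $n$ levels, so $|B|/n\ge\mathrm E\,k_B(S)$. The fraction of blocks with more than $k_0$ elements of $B$ in their window is at most $2|B|/(k_0n)\le\epsilon$. If $B$ misses $S$, the output is outside $B$. Thus (23) gives

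$$P_t(B^c)\ge\mathrm E(1-p)^{k_B(S)}-2\epsilon.$$

Define $\Psi(\theta)=\sum_{j\ge0}\min(p(1-p)^j,\theta)$. Bounding its first $k$ terms by $\theta$ shows that $\Psi(\theta)\le\theta k+(1-p)^k$ for every integer $k\ge0$. Therefore

$$\Psi_t(\theta)\ge\mathrm E\big[\theta k_B(S)+(1-p)^{k_B(S)}\big]-2\epsilon\ge\Psi(\theta)-2\epsilon.\tag{26}$$

By (24), $\int_0^1\Psi(\theta)\,d\theta/\theta-1$ is the entropy (18) of the geometric distribution. Inserting (26) in (25), and dropping the nonnegative integral over $(0,\theta_0)$, we obtain for every $t$

$$H(P_t)\ge\ln n-\ln p+L(p)-\rho,\qquad\rho=\int_0^{\theta_0}\Psi(\theta)\,\frac{d\theta}\theta+2\epsilon\ln\frac1{\theta_0}.$$

*Step 3: The capacity.* There are fewer than $n^2+n$ outputs. Hence

$$C\le\ln(n^2+n)-\min_tH(P_t)\le\ln M-L(p)+\rho+o(1).$$

We can make $\rho$ arbitrarily small by choosing first $\theta_0$ and then $\epsilon$ small. This proves (19).

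For the last statement of the theorem, fix $p$, take $n=\lceil M/p\rceil$, and let $M\to\infty$. The lower limit of the worst-case loss is at least $L(p)$, which tends to one as $p\to0$. By (16), the loss is always less than one. ■

## Appendix II: Proof of Theorem 8

For a strategy $t$, the *cell* of an output $y$ is the set of levels $s$ with $s+t(s)=y$. It is a subset of $\{y-3,y-1,y\}$. Let $n_jQ$ be the number of cells of size $j$, averaged over $T$. Then $n_1+2n_2+3n_3=1$ and

$$H(Y|T)=\ln Q-2n_2\ln2-3n_3\ln3.$$

For a uniform transmission, $X$ is independent of $S$, so $\ln Q\le H(Y)\le\ln(Q+3)$. Therefore

$$\ln3-I(T;Y)=n_1\ln3+2n_2\ln\tfrac32+o(1).\tag{27}$$

*A uniform transmission.* Consider three periodic strategies on the integers, described by their cells, with $j$ ranging over $\mathbb Z$.

| Strategy | Cells and their outputs | Frequencies of inputs $0,1,3$ |
|---|---|---|
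| 1 | $\{5j-3,5j-1,5j\}\to5j$, $\ \{5j+1,5j+3\}\to5j+4$ | $1/5,\ 2/5,\ 2/5$ |
| 2 | $\{5j-3,5j-1,5j\}\to5j$, $\ \{5j+3,5j+6\}\to5j+6$ | $2/5,\ 1/5,\ 2/5$ |
| 3 | $\{2j-1,2j\}\to2j$ | $1/2,\ 1/2,\ 0$ |

Choose them with probabilities $5/12$, $5/12$ and $1/6$. Apply an independent uniform shift from $\{0,\dots,9\}$, and restrict the result to $\{1,\dots,Q\}$. At every level, each input then has probability $1/3$. Moreover, $n_1=o(1)$ and $2n_2=\frac56\cdot\frac25+\frac16+o(1)=\frac12+o(1)$. By (27),

$$\ln3-R_{\rm u}\le\tfrac12\ln\tfrac32+o(1).\tag{28}$$

*Integral precoders.* Let $4\le y\le Q$. Each of the levels $y-3$, $y-1$ and $y$ is sent to $y$ by exactly one of the three strategies of an integral precoder. A cell of size two at $y$ in one strategy thus comes with a cell of size one at $y$ in another. Hence

$$n_1\ge n_2-o(1).\tag{29}$$

Now fix one strategy, and call a cell of size three *full*. The numbers $1$, $2$ and $3$ all occur as differences in $\mathcal X$. Since cells are disjoint, the outputs of two full cells differ by at least four.

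To a full cell with output $y$, associate the cell that contains the level $y-2$. Its output is $y-2$, $y-1$ or $y+1$, so it is not full. A cell has diameter at most three, so it is associated with at most one full cell. It follows that $n_3\le n_1+n_2$, and therefore

$$4n_1+5n_2\ge1.\tag{30}$$

Let $\lambda=\frac19\ln\frac{27}4$, and note that $\ln3-4\lambda>0$. We have the identity

$$n_1\ln3+2n_2\ln\tfrac32=\lambda(4n_1+5n_2)+(\ln3-4\lambda)(n_1-n_2).$$

By (27), (29) and (30), $\ln3-R_{\rm int}\ge\lambda-o(1)$. Comparing with (28) gives (22), because $\lambda-\frac12\ln\frac32=\frac1{18}\ln\frac{32}{27}$. ■
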